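# Sharp Condition-Based Lower Bounds for Conic Optimization via the Ellipsoid Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $CP(d)$ be the problem of maximizing $c^Tx$ subject to $b-Ax\in C_Y$ and $x\in C_X$, where $x$ ranges over a Euclidean space and $d=(A,b,c)$ is primal and dual feasible. For three classes of cones, Freund and Vera solve this problem by applying the ellipsoid algorithm to a homogenization of dimension $k$. We determine the worst case of their algorithm up to absolute constants.

Let $C\ge240$ bound Renegar's condition number from above, let $\beta\le1/3$ bound the widths of the cones from below, let $\eta\|d\|$ be the required accuracy with $\eta<1$, and put $\Gamma=C^3/(\beta\eta)$. For $k\ge5$, the worst-case iteration count over instances and separation oracles is
$$\Theta\big(k^2\ln(1+\Gamma^2/k^2)\big).$$
The lower bound uses one cone and one oracle for all $C$ and $\eta$. The worst-case logarithm of the skewness of the ellipsoids, up to the first sufficiently accurate iterate, is $\Theta(\ln(1+\Gamma^2/k))$. When the dimension exceeds a constant times $\Gamma^2\ln\Gamma$, every algorithm that sees the cones only through separation oracles, even a randomized one, needs $\Omega(C^6/(\beta\eta)^2)$ calls. In that range the ellipsoid algorithm is optimal.

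**AMS Subject Classification:** 90C25, 90C60

**Keywords:** Ellipsoid Method, Condition Numbers, Lower Bounds, Oracle Complexity

## 1 Introduction

We study the conic program
$$CP(d):\qquad \text{maximize } c^Tx\quad\text{s.t.}\quad b-Ax\in C_Y,\quad x\in C_X,$$
together with its dual
$$CD(d):\qquad \text{minimize } b^Ty\quad\text{s.t.}\quad A^Ty-c\in C_X^*,\quad y\in C_Y^*.$$
Here $X=\Re^n$ carries the Euclidean norm, $Y$ is an $m$-dimensional normed space, and $C_X$, $C_Y$ are closed convex cones.

Freund and Vera [7] homogenize $CP(d)$ and start the ellipsoid algorithm from the unit ball, so that no bound on the solution is needed in advance. They prove three estimates in terms of the condition number $\mathcal C(d)$. Apart from constants depending on the cones, these are as follows.

* The cone of $\epsilon$-optimal solutions has width at least of order $\epsilon/(\mathcal C(d)^4\|d\|)$.
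* The algorithm reaches this cone in $O(n^2\ln(\mathcal C(d)\|d\|/\epsilon))$ iterations.
* The logarithm of the skewness of its ellipsoids is $O(n\ln(\mathcal C(d)\|d\|/\epsilon))$.

We ask how far each can be improved.

Our main result (Theorem 4.1) is a family of programs on which the algorithm needs order $k^2\ln(1+\Gamma^2/k^2)$ iterations, and Theorem 4.2 shows that no program is worse. So the iteration bound of [7] has the right order when $\Gamma\ge k^2$. When $\Gamma\le k$, the right order is $\Gamma^2$ and does not involve the dimension. In this second range the exponent of the condition number is no longer hidden by a logarithm. We show that the correct exponent in the width is three, and that in high dimension no separation oracle algorithm escapes the resulting sixth power (Theorem 4.3). We also determine the order of the skewness (Theorem 5.1).

A narrow target cone does not by itself give a lower bound here. The feasible cone is much wider than the $\epsilon$-optimal one, so feasible centers occur early, and at those centers the objective dictates the cut. Moreover, the cones are fixed in [7], so we do not let an adversary build them during the run. Our example has to be slow in spite of the cuts that it cannot control.

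Among earlier lower bounds, Traub and Woźniakowski [14] showed that the ellipsoid algorithm has no iteration bound in terms of the dimensions alone; see [2] for the classical theory. Freund and Vera [8] gave separation oracle lower bounds in terms of the geometry of a convex set. Theorem 4.3 adapts the hidden orthonormal vectors of Nemirovskii and Yudin [9]. What is new there is their embedding in programs with prescribed condition numbers.

On the side of upper bounds, Rodomanov and Nesterov [13] note that the usual ellipsoid method stalls as $n\to\infty$, and they modify it to recover the subgradient rate. On a homogeneous problem short steps do no harm, and the unmodified method resembles the perceptron algorithm [10]; compare [4] and [16]. Our calculations use the description of the ellipsoids by accumulated quadratic functions, due to Burrell and Todd [3] and developed in [5] and [13].

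Section 2 fixes the classes of instances, and Section 3 describes the algorithm. Section 4 states the complexity results. Section 5 treats skewness and the limits of our results, and Section 6 contains the proofs. We close this section by recalling Renegar's condition numbers [11], [12].

Put $\|d\|=\max\{\|A\|,\|b\|,\|c\|\}$, and suppose that $CP(d)$ and $CD(d)$ are both feasible. Let $\rho_P(d)$ and $\rho_D(d)$ be the distances from $d$ to the primal infeasible and the dual infeasible data. Then
$$\mathcal C_P(d)=\frac{\|d\|}{\rho_P(d)},\qquad \mathcal C_D(d)=\frac{\|d\|}{\rho_D(d)},\qquad \mathcal C(d)=\max\{\mathcal C_P(d),\mathcal C_D(d)\}.$$

## 2 Further Notation, and the Widths of the Cones

A closed convex cone $K$ is *regular* if it is pointed and has nonempty interior. Its *width* is the largest radius of a ball in $K$ centered at a unit vector. The inclusion $B(z,\beta)\subset K$ holds exactly when $y^Tz\ge\beta\|y\|_*$ for all $y\in K^*$. Hence the width of $K$ is what [7] calls the coefficient of linearity of $K^*$.

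The three classes of [7] are:

* Class (i): $C_X$ and $C_Y$ are regular;
* Class (ii): $C_X$ is regular and $C_Y=\{0\}$;
* Class (iii): $C_X=X$ and $C_Y$ is regular.

**Definition 2.1** *Let $C_P,C_D\ge1$ and $0<\beta\le1$. An instance has parameters $(C_P,C_D,\beta)$ if it belongs to one of these classes, is primal and dual feasible, satisfies $\mathcal C_P(d)\le C_P$ and $\mathcal C_D(d)\le C_D$, and each of its regular cones has width at least $\beta$.*

For a relative accuracy $\eta\in(0,1)$ we set
$$\Gamma=\frac{C_PC_D\max\{C_P,C_D\}}{\beta\eta}.$$
In particular, $\Gamma=C^3/(\beta\eta)$ when $C_P=C_D=C$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

## 3 The Transformed Problem, and the Ellipsoid Algorithm

### 3.1 The Algorithm

Write $p=(w,\theta)$. The transformed problem is
$$HP(d):\qquad\text{maximize } c^Tw/\theta\quad\text{s.t.}\quad b\theta-Aw\in C_Y,\quad w\in C_X,\quad\theta>0.$$
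Its optimal value $z^*$ is that of $CP(d)$. Let $X_d^h$ be its feasible cone and $X^h_d(\epsilon)$ its cone of $\epsilon$-optimal solutions.

In Classes (i) and (iii) the algorithm works in dimension $k=n+1$. In Class (ii) it works in the subspace $b\theta=Aw$, onto which all cuts are projected, and $k$ is the dimension of that subspace. We assume $k\ge2$.

Put $\sigma^2=k^2/(k^2-1)$. Starting from $p_0=0$ and $Q_0=I$, the algorithm computes
$$p_{t+1}=p_t+\frac{Q_th_t}{(k+1)\sqrt{h_t^TQ_th_t}},\qquad Q_{t+1}=\sigma^2\Big(Q_t-\frac2{k+1}\,\frac{Q_th_th_t^TQ_t}{h_t^TQ_th_t}\Big).\tag1$$
If $p_t\notin X^h_d$, then $h_t\neq0$ is a feasibility cut, meaning that $h_t^Tp\ge h_t^Tp_t$ on $X^h_d$. Otherwise $h_t$ is a positive multiple of the optimality cut $(c,-c^Tw_t/\theta_t)$.

Let $T(d,\epsilon)$ be the first $t$ with $p_t\in X^h_d(\epsilon)$, and let
$$K_t=\{p\mid h_s^Tp\ge0\text{ for all }s<t\}.$$
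Since $X^h_d$ is a cone, every cut satisfies $h_t^Tp_t\le0$, and $X^h_d(\epsilon)\subset K_t$ for $t\le T(d,\epsilon)$.

The *skewness* $\mathrm{Skew}_t$ is the ratio of the largest to the smallest eigenvalue of $Q_t$.

### 3.2 Two Identities

Define
$$\gamma=\frac2{k-1},\qquad G_t=\sigma^{2t}Q_t^{-1},\qquad\|p\|_t^2=p^TG_tp,\qquad D_t(p)=\sigma^{2t}-\|p-p_t\|_t^2 .$$
The $t$-th ellipsoid is $\{p\mid D_t(p)\ge0\}$. We scale each cut so that $h_t^TG_t^{-1}h_t=1$, which gives $|h_t^Tp|\le\|p\|_t$ for all $p$. Then (1) becomes
$$G_{t+1}=G_t+\gamma h_th_t^T,\qquad G_{t+1}(p_{t+1}-p_t)=\tfrac\gamma2\sigma^th_t.\tag2$$
In particular $I\preceq G_t\preceq G_{t+1}$, $\|h_t\|\ge1$, and $\det G_t=(1+\gamma)^t\ge e^{2t/k}$.

**Proposition 3.1** *The following hold.*

*(i) With $L=h_t^T(p-p_t)$, we have $D_{t+1}(p)=D_t(p)+\gamma L(\sigma^t-L)$. If $D_t(p)\ge0$, then $L\le\sigma^t$.*

*(ii) If $p\in K_t$ and $\|p\|\le1$, then $D_s(p)\ge0$ for all $s\le t$. Consequently $\|p_t\|_t\le\sigma^t$, and $\|p\|_t\le2\sigma^t\|p\|$ for all $p\in K_t$.*

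*(iii) We have $p_t=\gamma\sum_{s<t}\lambda_{s,t}h_s$, where*
$$\lambda_{s,t}=\tfrac12\sigma^s+h_s^Tp_s-h_s^Tp_t,\qquad|\lambda_{s,t}|\le\tfrac32\sigma^t.$$

**Proof:** By (2),
$$\|p-p_{t+1}\|_{t+1}^2=\|p-p_t\|_t^2+\gamma L^2-\gamma\sigma^tL+\frac{\sigma^{2t}}{k^2-1},$$
and the last term equals $\sigma^{2t+2}-\sigma^{2t}$. Together with $L\le\|p-p_t\|_t$, this proves (i).

For $p\in K_t$ we have $L\ge0$ at each step before $t$, so the first claim of (ii) follows from (i) by induction. The other claims follow by applying it to $0$ and to $p/\|p\|$.

Summing (2) gives $G_tp_t=\gamma\sum_{s<t}(\frac12\sigma^s+h_s^Tp_s)h_s$. Substituting $G_t=I+\gamma\sum_{s<t}h_sh_s^T$ gives the formula in (iii). The bound holds because $-\sigma^s\le h_s^Tp_s\le0$ and $|h_s^Tp_t|\le\|p_t\|_t\le\sigma^t$. ∎

## 4 Complexity Results

Our results on the ellipsoid algorithm rest on three lemmas, proved in Section 6. The first is the main construction. Its parameter $N$ is the number of inequalities over which the algorithm has to spread its work.

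**Lemma 4.1** *Let $n\ge4$, $k=n+1$, $2\le N\le n-1$ and $0<\beta\le1/3$. There are a regular cone $C_Y$ in a Euclidean space and a separation oracle for it with the following property. For every $C\ge240$ and $\eta\in(0,1)$, some Class (iii) instance over $C_Y$ with parameters $(C,C,\beta)$ satisfies*
$$T(d,\eta\|d\|)\ge c_0\,kN\ln\Big(1+\frac{\Gamma^2}{kN}\Big).$$
*If $N=2$, all cuts lie in one four-dimensional subspace.*

The other two lemmas serve to show that this construction is extremal.

**Lemma 4.2** *For an instance with parameters $(C_P,C_D,\beta)$, the cone $X_d^h(\eta\|d\|)$ contains an open $k$-dimensional ball of radius $1/(42\Gamma)$ centered at a unit vector.*

**Lemma 4.3** *If $t\ge1$ and $K_t$ contains a ball of radius $r$ centered at a unit vector, then*
$$t\le(k^2+2)\ln\Big(1+\frac{19}{k^2r^2}\Big),\qquad \mathrm{Skew}_t\le\Big(1+\frac{14}{kr^2}\Big)^4 .$$

**Theorem 4.1** *Let $k=n+1\ge5$ and $0<\beta\le1/3$. There are a cone $C_Y$ and a separation oracle for it such that, for every $C\ge240$ and $\eta\in(0,1)$, some Class (iii) instance over $C_Y$ with parameters $(C,C,\beta)$ satisfies*
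$$T(d,\eta\|d\|)\ge c_1k^2\ln\Big(1+\Big(\frac{C^3}{k\beta\eta}\Big)^2\Big).$$

**Proof:** Take $N=n-1$ in Lemma 4.1, and note that $\frac35k^2\le kN\le k^2$. ∎

**Theorem 4.2** *For every instance with parameters $(C_P,C_D,\beta)$, every $\eta\in(0,1)$ and every choice of feasibility cuts,*
$$T(d,\eta\|d\|)\le(k^2+2)\ln\Big(1+\Big(\frac{200\,\Gamma}k\Big)^2\Big).$$
*In particular, $T(d,\eta\|d\|)=O(\Gamma^2)$ in every dimension.*

**Proof:** The closed cone $K_t$ contains $X^h_d(\eta\|d\|)$ for $t=T(d,\eta\|d\|)$. By Lemma 4.2, Lemma 4.3 applies with $r=1/(42\Gamma)$. ∎

The next theorem, also proved in Section 6, shows that the bound $O(\Gamma^2)$ cannot be improved by changing the algorithm. It allows the primal and dual condition numbers to differ. An *oracle algorithm* knows $d$ and all parameters and may compute without restriction, but learns about $C_Y$ only by calling a separation oracle for $C_Y$.

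**Theorem 4.3** *Let $C_P,C_D\ge240$, $0<\beta\le1/3$, $\eta\in(0,1)$ and $n\ge c_2\Gamma^2\ln\Gamma$. Suppose that a randomized oracle algorithm returns an $\eta\|d\|$-optimal solution with probability at least $1/2$, for every Class (iii) instance with $n$ variables and parameters $(C_P,C_D,\beta)$ and for every oracle. Then in the worst case it makes at least $c_3\Gamma^2$ calls.*

Thus the oracle complexity in high dimension is
$$\Theta\left(\frac{C_P^2\,C_D^2\,\max\{C_P,C_D\}^2}{\beta^2\eta^2}\right),$$
and the algorithm of [7] attains it without knowing any of the parameters. In view of Lemma 4.3, the radius in Lemma 4.2 is also best possible, up to a constant factor, among bounds that do not involve the dimension.

## 5 Other Issues: Skewness of the Ellipsoids; Scope of the Lower Bounds

**The Order of the Skewness.** In [7] the logarithm of the skewness measures the numerical precision that the algorithm requires. Its worst case is as follows.

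**Theorem 5.1** *Under the hypotheses of Theorem 4.2, every $t\le T(d,\eta\|d\|)$ satisfies*
$$\ln \mathrm{Skew}_t\le4\ln\big(1+(200\,\Gamma)^2/k\big).$$
*Conversely, let $k\ge5$, $C\ge240$, $0<\beta\le1/3$ and $\eta\in(0,1)$. For some instance with parameters $(C,C,\beta)$ and some oracle,*
$$\ln\mathrm{Skew}_t\ge c_0\ln\big(1+\Gamma^2/(2k)\big)\qquad\text{at }t=T(d,\eta\|d\|).$$

**Proof:** The upper bound follows from Lemmas 4.2 and 4.3. For the lower bound take $N=2$ in Lemma 4.1. At most four eigenvalues of $G_t$ differ from $1$, so the smallest is $1$ and the largest is at least $(\det G_t)^{1/4}$. Hence
$$\ln\mathrm{Skew}_t\ge t/(2k)\qquad\text{for every }t,\tag3$$
and the bound of Lemma 4.1 finishes the proof. ∎

Inequality (20) of [7] bounds the skewness after the full budget of iterations, whether or not a solution was found earlier. By (3), its factor $n$ is necessary in that setting. Theorem 5.1 shows that this factor arises only from iterations made after the required accuracy has been reached.

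**Scope of the Lower Bounds.** All our examples belong to Class (iii), and we do not prove separate lower bounds for the other two classes.

The oracle in Lemma 4.1 examines four groups of constraints in a fixed order. Within a polyhedral group it may select any violated inequality. It returns the usual central cut of $CP(d)$, that is, the selected inequality translated to pass through $w_t/\theta_t$.

Theorem 4.1 concerns the ellipsoid algorithm only. When $\Gamma$ is large compared with $k$, methods such as Vaidya's [15] need fewer calls. When $C_P$ and $C_D$ are of different orders, we claim matching bounds only in the range of Theorem 4.3.

## 6 Technical Lemmas and Proofs

### 6.1 The Hard Instances

Let $x=(a,\zeta,\xi)\in\Re\times\Re\times\Re^{n-2}$. Choose $\nu_1,\dots,\nu_N\in\Re^{n-2}$ with Gram matrix $I-\frac1N\mathbf 1\mathbf 1^T$. These vectors sum to zero. Let $V$ be their span, and let $\Pi$ be the orthogonal projection onto $V$.

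Give $Y=\Re\times\Re^{n-1}\times\Re\times\Re^2\times V$ the Euclidean norm. For $\omega\in(0,1]$, let $C_Y$ consist of the vectors $(y_0,y_1,y_2,s_1,s_2,q)$ that satisfy four groups of constraints:

1. $\|y_1\|\le y_0$;
2. $\omega s_1+\nu_i^Tq\ge0$ for $i=1,\dots,N$;
3. $\omega s_2+\nu_i^Tq\ge0$ for $i=1,\dots,N$;
4. $|y_2|\le y_0$.

This cone is pointed and contains the ball of radius $\omega/\sqrt2$ about $(1,0,0,1,1,0)$. So it is regular, with width at least $\omega/3$.

The oracle treats a point $\bar y\notin C_Y$ as follows. If $\bar y_0\le0$, it returns the functional $y_0$. Otherwise it takes a violated linear inequality $f\ge0$ from the first violated group and returns $f-(f(\bar y)/\bar y_0)\,y_0$. In group 1 it uses $f=y_0-\bar y_1^Ty_1/\|\bar y_1\|$. Each returned functional is nonzero, is nonnegative on $C_Y$, and is nonpositive at $\bar y$.

For $0<\delta\le1/40$ and $0<\epsilon\le3$, define $d$ by $c^Tx=a$ and
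$$b\theta-Aw=\big(2\theta,\ \delta(a,\xi),\ \delta\zeta,\ s_1,\ s_2,\ \Pi\xi\big),\qquad w=(a,\zeta,\xi),$$
where, in terms of $\phi=\theta/\delta$,
$$s_1=\delta^2(\phi-a),\qquad s_2=2s_1-4\epsilon\delta^3(\phi-\zeta).\tag4$$
Groups 1 and 4 now read $\|(a,\xi)\|\le2\phi$ and $|\zeta|\le2\phi$. Summing over $i$ shows that group 2 implies $s_1\ge0$ and that group 3 implies $s_2\ge0$. The coefficient of $\zeta$ in each inequality of group 3 is
$$r=4\omega\epsilon\delta^3.$$

The point $u$ with $(a,\zeta,\xi,\theta)=(1,2,0,\delta)$ is feasible, and $\|u\|\le3$. Since $s_1\ge0$ means $a\le\phi$, this point is optimal and $z^*=1/\delta$. A feasible point is $\epsilon$-optimal exactly when $\phi-a\le\epsilon\delta\phi$. By (4) and $s_2\ge0$, such a point has
$$\zeta\ge\phi/2.\tag5$$

So the algorithm must travel in the direction $\zeta$, along which the cuts have the very small slope $r$. It can amplify this slope only by making the ellipsoid thin across nearly all $N$ inequalities. Group 2 ensures that the slope is seen only at centers whose objective value is nearly optimal.

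**Lemma 6.1** *The data $d$ are primal and dual feasible, with $\|d\|\le3$ and $\mathcal C(d)\le6/\delta$.*

**Proof:** We have $\|b\|^2\le4+5\delta^2$, $\|A\|\le2$ and $\|c\|=1$. For the condition number we use Theorem A.1 of the Appendix.

Given a unit vector $v\in Y$, take $a=\zeta=0$ and $\theta=1/\delta$, and let $\xi$ be the last block of $v$. Then $s_1,s_2\ge1$ and $y_0=2/\delta$, and the last block of $b\theta-Aw-v$ vanishes. So this vector lies in $C_Y$. As $\|w\|+\theta\le2/\delta$, we get $\rho_P(d)\ge\delta/2$.

Given a unit vector $v=(v_a,v_\zeta,v_\xi)\in X$, let $y$ have blocks
$$y_1=-(v_a,v_\xi)/\delta,\qquad y_2=-v_\zeta/\delta,\qquad y_0=\|y_1\|+|y_2|,$$
and zeros elsewhere. Then $y\in C_Y^*$, $A^Ty=v$ and $\|y\|\le2/\delta$. Taking $v=c$ shows that the dual is feasible, and then $\rho_D(d)\ge\delta/2$. ∎

### 6.2 Proof of Lemma 4.1

Let $T$ be the first time at which the center has $\theta>0$, satisfies groups 1 and 2, and has $|\zeta|\ge\phi/2$. By (5), $1\le T\le T(d,\epsilon)$, so $X^h_d(\epsilon)\subset K_T$. We may assume that $T$ is finite. No cut from group 4 is made before time $T$.

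Put $\tau=T/(kN)$. In this subsection, $U\lesssim W$ means that $U\le\bar c\,e^{\bar c\tau}W$ for an absolute constant $\bar c$. For example, $\tau\lesssim1$, $T/k^2\lesssim1$ and $\sigma^T\lesssim1$. Our aim is to show that $1\lesssim r^2T$.

Viewed as a linear function of $p$, each cut before time $T$ has the form
$$h_s^Tp=\mu_sf_s(p)+m_s\phi,\qquad\mu_s,m_s\ge0,$$
with $f_s$ as follows.

| Cut | $f_s(p)$ | $f_s(u)$ |
|---|---|---|
| $\theta$-cut (made when $\theta_s\le0$) | $0$ | $0$ |
| group 1 | $2\phi-v^T(a,\xi)$ with $v$ a unit vector | $\ge1$ |
| group 2, index $i$ | $\omega s_1+\nu_i^T\xi$ | $0$ |
| group 3, index $i$ | $\omega s_2+\nu_i^T\xi$ | $r$ |
| optimality | $a-\phi$ | $0$ |

We call the cuts from groups 2 and 3 *row cuts*. Put $g_s=h_s^Tu=\mu_sf_s(u)+m_s\ge0$. Proposition 3.1(ii) gives $\|u\|_T\lesssim1$, and therefore
$$g_s\lesssim1\quad(s<T),\qquad\gamma\sum_{s<T}g_s^2\lesssim1.\tag6$$

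We first show that rarely used inequalities limit the weight of every row cut.

**Lemma 6.2** *Every row cut before time $T$ has $\mu_s\lesssim1$.*

**Proof:** Let $i$ and $j$ be the two indices used least often by row cuts before time $T$. Together they are used at most $2T/N$ times, and $\gamma\cdot2T/N\le8\tau$.

For $l\ne j$, let $z_l$ be the point with $\xi=\nu_l-\nu_j$ and all other coordinates zero, so that $\|z_l\|^2=2$. The value $h_s^Tz_l$ is $\mu_s$ for a row cut of index $l$ and $-\mu_s$ for a row cut of index $j$. Its absolute value is at most $\sqrt2g_s$ for a cut from group 1. It vanishes for every other cut.

Consider $\|z_i\|_s^2$ as $s$ increases. A row cut of index $i$ or $j$ multiplies it by at most $1+\gamma$, and any other cut adds at most $2\gamma g_s^2$. By (6),
$$\bar\mu^2:=\|z_i\|_T^2\le e^{8\tau}\Big(2+2\gamma\sum_{s<T}g_s^2\Big)\lesssim1.$$
Note that $\bar\mu\ge1$, and that every row cut of index $j$ has $\mu_s\le\bar\mu$.

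Now fix any $l\ne j$, and put
$$p=\lambda(2u+z_l),\qquad\lambda=\frac1{32(1+\tau)\bar\mu\sigma^T}.$$
Then $D_0(p)\ge1/2$. We have $h_s^Tp\ge0$ except at row cuts of index $j$, where $h_s^Tp\ge-\lambda\mu_s\ge-\lambda\bar\mu$.

Recall that $h_s^Tp_s\le0$. By Proposition 3.1(i), as long as $D_s(p)\ge0$, this quantity can decrease only at the exceptional cuts, and then by at most $2\gamma\lambda\bar\mu\sigma^T$. These decreases total at most $16\tau\lambda\bar\mu\sigma^T\le1/2$. By induction, $D_T(p)\ge0$.

Hence $\|p\|_T\le2\sigma^T$, and
$$\|z_l\|_T\le2\sigma^T/\lambda+2\|u\|_T\lesssim1.$$
A row cut of index $l$ has $\mu_s=h_s^Tz_l\le\|z_l\|_T$, which completes the proof. ∎

**Lemma 6.3** *A $\theta$-cut satisfies $h_s^Tp_s\ge-\sigma^s/k$ and $g_s\ge\delta$. Every other cut satisfies $h_s^Tp_s=0$.*

**Proof:** The last claim holds by construction. Let $W_t^2$ be the $(\theta,\theta)$ entry of $Q_t$. By (1), $W_{t+1}\ge kW_t/(k+1)$.

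We show by induction that $\theta_t\ge-W_t/k$. If $\theta_t>0$, then (1) gives $\theta_{t+1}\ge-W_t/(k+1)$. If $-W_t/k\le\theta_t\le0$, then $\theta_{t+1}=\theta_t+W_t/(k+1)$, and the same bound holds. In both cases $\theta_{t+1}\ge-W_{t+1}/k$.

A normalized $\theta$-cut is the function $\sigma^s\theta/W_s$, which proves the first claim. Its Euclidean norm is $m_s/\delta\ge1$, and $g_s=m_s$. ∎

**Proof of Lemma 4.1:** Define
$$H=\gamma\sum_{s<T}g_s,\qquad Z=\gamma r\sum_{s<T,\ \text{group }3}\mu_s\ \le\ H.$$
Only cuts from group 3 involve $\zeta$. So Proposition 3.1(iii) gives
$$|u^Tp_t|\lesssim H,\qquad|\zeta_t|\lesssim Z\qquad(t\le T).\tag7$$
Since $\zeta_T\ne0$, a cut from group 3 has been made. Let $t_1<T$ be the time of the last one. Step $0$ is a $\theta$-cut, so there are at most $t_1$ such cuts, and Lemma 6.2 gives
$$Z\lesssim rt_1/k.\tag8$$

*The center at time $T$.* By (7) and the definition of $T$, both $\phi_T$ and $\|p_T\|$ are $\lesssim Z$. We claim that $h_s^Tp_T\lesssim Z$ for all $s<T$.

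Indeed, $m_s\le g_s\lesssim1$ for every cut. For row cuts and for cuts from group 1, we have $\mu_s\lesssim1$ and $|f_s(p_T)|\lesssim Z$. For optimality cuts, $f_s(p_T)\le0$ because $p_T$ satisfies group 2.

It follows that either $1\lesssim Z$, or $h_s^Tp_T\le1/8$ for all $s<T$. In the first case, (8) gives $1\lesssim r^2T^2/k^2\lesssim r^2T$, as desired.

In the second case, Lemma 6.3 and $k\ge5$ give $\lambda_{s,T}\ge1/8$ for all $s<T$. Then $u^Tp_T\ge H/8$, and so
$$H\lesssim Z\lesssim rt_1/k.\tag9$$
We assume (9) from now on.

*The center at time $t_1$.* Write $p=p_{t_1}=(a,\zeta,\xi,\theta)$. This point has $\theta>0$ and satisfies groups 1 and 2. As $t_1<T$, it has $|\zeta|<\phi/2$. It violates group 3, so $s_2<s_1$, and (4) gives
$$0\le\phi-a\le6\epsilon\delta\phi\le\phi/2.\tag{10}$$

We claim that $p'=p+5\phi u$ is $\epsilon$-optimal. Groups 1, 2 and 4 hold at both $p$ and $u$. By (4) and group 2, each function in group 3 is at least $-\frac32r\phi$ at $p$, and it equals $5r\phi$ at $5\phi u$. Finally, $\phi'=6\phi$ and $\phi'-a'=\phi-a\le\epsilon\delta\phi'$.

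Thus $p'$ and $u$ both lie in $K_T$. Since $\|p\|\le3\phi$, Proposition 3.1(ii) gives $\|p\|_{t_1}\lesssim\phi$. By (10) and (7),
$$\phi/2\le a\le u^Tp-2\zeta\lesssim H.$$
Therefore $\|p_{t_1}\|_{t_1}\lesssim H$.

On the other hand, $\|p_{t_1}\|_{t_1}^2=\sigma^{2t_1}-D_{t_1}(0)$ and $D_0(0)=1$. By Lemma 6.3, $D_s(0)$ changes only at $\theta$-cuts. Each of these adds at most $\gamma\sigma^{2T}/k$, and there are at most $H/(\gamma\delta)$ of them. Hence
$$\frac{t_1}{k^2}\le\sigma^{2t_1}-1\lesssim H^2+\frac H{\delta k}.$$
Substituting (9) and dividing by $t_1/k^2$ gives $1\lesssim r^2T+r/\delta$. Since $r\le12\delta^3$ and $T\ge1$, we have
$$r/\delta\le3r^{2/3}\le3(r^2T)^{1/3}.$$
So $1\lesssim r^2T$ in this case too.

*Conclusion.* For an absolute constant $\bar c$, we have shown that
$$\frac1{kNr^2}\le\bar c\tau e^{\bar c\tau}\le e^{2\bar c\tau}-1.$$
Consequently
$$T(d,\epsilon)\ge T\ge\frac{kN}{2\bar c}\ln\Big(1+\frac1{kNr^2}\Big).$$
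Choose $\omega=3\beta$, $\delta=6/C$ and $\epsilon=3\eta$. By Lemma 6.1, the instance has parameters $(C,C,\beta)$ and $\eta\|d\|\le\epsilon$. Also $r=7776/\Gamma$. The stated bound follows because $\ln(1+y/\kappa)\ge\ln(1+y)/\kappa$ for $y\ge0$ and $\kappa\ge1$.

If $N=2$, then by induction all centers and all cuts, including those after time $T$, have their $\xi$-block on the line $V$. ∎

### 6.3 Proofs of the Upper Bounds

**Proof of Lemma 4.2:** As in Section 6 of [7], we first inscribe a ball in $X^h_d$. Let $\bar x$ and $\bar z$ be unit vectors whose balls of radius $\beta$ lie in $C_X$ and $C_Y$, except that $\bar x=0$ in Class (iii) and $\bar z=0$ in Class (ii).

The vector $v=2\|d\|\bar z-(b-A\bar x)$ has norm at most $4\|d\|$. By Theorem A.1, there are $w\in C_X$ and $\theta\ge0$ with $\|w\|+\theta\le4C_P$ and $b\theta-Aw-v\in C_Y$. The point $(\hat w,\hat\theta)=(w+\bar x,\theta+1)$ then satisfies
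$$b\hat\theta-A\hat w-2\|d\|\bar z\in C_Y.$$
Hence the open $k$-dimensional ball $U$ of radius $\beta$ about this point lies in $X^h_d$. All points of $U$ have norm at most $7C_P$.

Next we recall two bounds of Renegar [11], with their proofs. Taking $v=-b$ in Theorem A.1 yields a feasible point $w/(1+\theta)$ of norm at most $C_P$. So $z^*\ge-C_P\|d\|$.

Given a feasible $x\ne0$, replace $A$ by $A-bx^T/\|x\|^2$ and $c$ by $c+\kappa x/\|x\|^2$, where $\kappa>\max\{0,-c^Tx\}$. Then $x$ is an improving ray, so the perturbed dual is infeasible. Therefore
$$\|x\|\le C_D\max\{1,-c^Tx/\|d\|\}.$$
In particular, an optimal solution $x^*$ exists. If $z^*\ge0$, then $\|x^*\|\le C_D$ and $z^*\le C_D\|d\|$. If $z^*<0$, then $\|x^*\|\le C_PC_D$. Writing $z^+=\max\{z^*,0\}$, we obtain in both cases
$$(\|d\|+z^+)(\|x^*\|+2)\le6\,C_D\max\{C_P,C_D\}\,\|d\|.\tag{11}$$

Let $\epsilon=\eta\|d\|$ and $\alpha=\epsilon/\big(7C_P(\|d\|+z^+)\big)$. The linear function $c^Tw-(z^*-\epsilon)\theta$ equals $\epsilon$ at $(x^*,1)$ and is at least $-\epsilon$ on $\alpha U$. So $(x^*,1)+\alpha U\subset X^h_d(\epsilon)$. This ball has radius $\alpha\beta$, and its center has norm at most $\|x^*\|+2$. By (11), the ratio of these two numbers is at least $1/(42\Gamma)$. ∎

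**Proof of Lemma 4.3:** We bound $S=\frac\gamma2\sum_{s<t}\|h_s\|$ from both sides.

For the lower bound we use the trace of the square root, as in the analysis of adaptive gradient methods [6]. By concavity and the Cauchy–Schwarz inequality,
$$\operatorname{tr}G_{s+1}^{1/2}-\operatorname{tr}G_s^{1/2}\le\tfrac\gamma2h_s^TG_s^{-1/2}h_s\le\tfrac\gamma2\|h_s\|.$$
So $\operatorname{tr}G_t^{1/2}\le k+S$. Since $\det G_t\ge e^{2t/k}$ and $G_t\succeq I$,
$$S\ge k\big(e^{t/k^2}-1\big),\qquad\mathrm{Skew}_t\le(1+S)^2.\tag{12}$$

For the upper bound, let $B(v,r)\subset K_t$ with $\|v\|=1$. Then $r\le1$, because $K_t$ lies in a halfspace. Put
$$R=\sigma^t,\qquad\varrho=\sqrt{R^2-1},\qquad\lambda=\varrho/(2R)\le1/2.$$
By Proposition 3.1(ii), the ball $B(\lambda v,\lambda r)$ lies in every ellipsoid up to time $t$. So for $L=h_s^T(\lambda v-p_s)$, both $L$ and $\sigma^s-L$ are at least $\lambda r\|h_s\|$, and one of them is at least $\sigma^s/2$. Proposition 3.1(i) and $D_s\le\sigma^{2s}$ give
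$$\sqrt{D_{s+1}(\lambda v)}-\sqrt{D_s(\lambda v)}\ge\frac{\gamma\lambda r\|h_s\|}{2(1+\sigma)}.$$
Summing over $s<t$,
$$\frac{\lambda rS}{1+\sigma}\le R-\sqrt{1-\lambda^2}\le\frac{\varrho^2}{R+1}+\frac{\varrho^2}{4R^2}\le\frac{\varrho^2}R.$$
As $\sigma^2\le4/3$, it follows that $rS\le2(1+\sigma)\varrho\le\sqrt{19}\,\varrho$.

Put $y=t/k^2$, $\chi=1/(k^2-1)$ and $z=19/(kr)^2$. Then $\varrho^2\le e^{(1+\chi)y}-1$, and (12) gives
$$\big(e^{(1-\chi)y}-1\big)\big(e^{(1+\chi)y}-1\big)\le(e^y-1)^2\le z\big(e^{(1+\chi)y}-1\big).$$
Thus $e^{(1-\chi)y}\le1+z$. Since $k^2/(1-\chi)\le k^2+2$, this is the bound on $t$.

Finally, $(1+\chi)/(1-\chi)\le2$, so $\varrho^2\le2z+z^2$. Hence
$$1+S\le1+\frac{27}{kr^2}+\frac{83}{k^2r^3}\le\Big(1+\frac{14}{kr^2}\Big)^2,$$
and (12) gives the bound on the skewness. ∎

### 6.4 Proof of Theorem 4.3

Put $\delta_1=12/C_P$, $\delta_2=12/C_D$, $\delta_*=\min\{\delta_1,\delta_2\}$, $\omega=2\beta$ and $\epsilon=3\eta$. Let $M$ be an even integer with
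$$M_0/2\le M\le M_0,\qquad M_0=(4\omega\epsilon\delta_1\delta_2\delta_*)^{-2}.$$
Such an integer exists, and $M=\Theta(\Gamma^2)$. We take $c_2$ large enough that $n\ge M+2$.

For orthonormal vectors $\nu_1,\dots,\nu_M\in\Re^{n-1}$, let
$$C_Y=\{(y_0,s,q)\in\Re^2\times\Re^{n-1}\mid\delta_2\|q\|\le y_0,\ \ \omega s+\nu_i^Tq\ge0\text{ for all }i\},$$
with the Euclidean norm. This cone is pointed and contains the ball of radius $\omega/\sqrt2$ about $(1,1,0)$. So its width is at least $\beta$.

Let $x=(a,\xi)$ and $c^Tx=a$, and put
$$b-Ax=\begin{cases}(2-\delta_2a,\ \delta_1(1-\delta_2a),\ \xi)&\text{if }\delta_2\le\delta_1,\\(-a,\ -1-\delta_1a,\ \xi)&\text{if }\delta_2>\delta_1.\end{cases}$$
The data do not depend on the $\nu_i$, and $\|d\|\le3$.

*Condition numbers.* Let $a_0$ be $1/\delta_2$ in the first case and $-1/\delta_1$ in the second. The point $(a_0,0)$ is primal feasible, and a positive multiple of $(1,0,0)$ is dual feasible.

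Given a unit vector $v\in Y$, let $\xi$ be its last block. Take $(a,\theta)=(0,1/\delta_1)$ in the first case and $(a,\theta)=(-1/\delta_1,0)$ in the second. Then $b\theta-Aw-v\in C_Y$, so $\rho_P(d)\ge\delta_1/2$ by Theorem A.1.

Given a unit vector $v=(v_a,v_\xi)\in X$, take $y=(1/\delta_2,0,-v_\xi)\in C_Y^*$. Then $A^Ty-\vartheta c=v$, with $\vartheta=1-v_a$ in the first case and $\vartheta=1/\delta_2-v_a$ in the second. As $\vartheta\ge0$ and $\|y\|+\vartheta\le4/\delta_2$, we get $\rho_D(d)\ge\delta_2/4$.

So the instance has parameters $(C_P,C_D,\beta)$.

*Nearly optimal solutions.* Write $a=a_0+\Delta$. The constraints become
$$\|\xi\|\le R(1-\delta_*\Delta),\qquad\nu_i^T\xi\ge\frac{R\Delta}{4\epsilon\sqrt{M_0}}\quad(i=1,\dots,M),$$
where $R=1/\delta_2$ in the first case and $R=1/(\delta_1\delta_2)$ in the second. They are satisfied by $\Delta=2\epsilon$ and $\xi=\frac R{2\sqrt M}\sum_i\nu_i$.

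Hence every $\eta\|d\|$-optimal solution has $\Delta\ge\epsilon$, and so $0<\|\xi\|\le R$. For a set $J$ of $M/2$ indices, let $v_J=\sqrt{2/M}\sum_{i\in J}\nu_i$, a unit vector. Every such solution satisfies
$$v_J^T\xi\ge R/8\ge\|\xi\|/8>0\qquad\text{for all such }J.\tag{13}$$

*The oracle.* If a query violates $\delta_2\|q\|\le y_0$, the oracle returns a cut for this constraint that depends only on the query. Otherwise it returns the violated inequality of least index $i$, or reports membership.

Choose the $\nu_i$ as a uniformly random orthonormal system. Consider an algorithm that makes at most $M/2$ calls, and fix its random bits. Record for each call the index $i$ returned, or $0$ if none is returned. An answer recorded as $0$ is determined by the query. After padding with zeros, there are at most $(M+1)^{M/2}$ records.

For each record, choose a set $J$ of $M/2$ indices that do not occur in it. The output belonging to this record is a function of the $\nu_i$ with $i\notin J$. Given those vectors, $v_J$ is uniform on the unit sphere of a space of dimension $n-1-M/2\ge n/2$. By Proposition A.1, the output satisfies (13) for this $J$ with probability at most $e^{-n/256}$.

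The probability of success is therefore at most $(M+1)^{M/2}e^{-n/256}$, which is less than $1/2$ when $c_2$ is large. Averaging over the random bits, we find a fixed cone on which the algorithm succeeds with probability less than $1/2$. ∎

## APPENDIX

**1. A Characterization of the Distances to Ill-Posedness**

The following is Theorem 3.5 of Renegar [12], applied to the primal and to the dual constraints. See also Theorem A.1 of [7].

**Theorem A.1** *Suppose that $CP(d)$ and $CD(d)$ are feasible, and let $\kappa>0$.*

*(i) $\rho_P(d)\ge1/\kappa$ if and only if, for every $v\in Y$, there are $w\in C_X$ and $\theta\ge0$ with $b\theta-Aw-v\in C_Y$ and $\|w\|+\theta\le\kappa\|v\|$.*

*(ii) $\rho_D(d)\ge1/\kappa$ if and only if, for every $v\in X$, there are $y\in C_Y^*$ and $\vartheta\ge0$ with $A^Ty-\vartheta c-v\in C_X^*$ and $\|y\|_*+\vartheta\le\kappa\|v\|$.*

**2. The Measure of a Spherical Cap**

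**Proposition A.1** ([1], Lemma 2.2) *If $v$ is uniform on the unit sphere of $\Re^l$, $z$ is a unit vector and $0\le\alpha<1$, then $\Pr(v^Tz\ge\alpha)\le e^{-l\alpha^2/2}$.*

## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

[2] R. G. Bland, D. Goldfarb, and M. J. Todd. The ellipsoid method: a survey. *Operations Research*, 29:1039–1091, 1981.

[3] B. P. Burrell and M. J. Todd. The ellipsoid method generates dual variables. *Mathematics of Operations Research*, 10:688–700, 1985.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 34:640–668, 2005.

[5] D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026.

[6] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

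[7] R. M. Freund and J. R. Vera. Condition-based complexity of convex optimization in conic linear form via the ellipsoid algorithm. Working Paper OR 321-97, M.I.T., 1997. Journal version: *SIAM Journal on Optimization*, 10:155–176, 1999. We follow the statements and numbering of the working paper.

[8] R. M. Freund and J. R. Vera. Equivalence of convex problem geometry and computational complexity in the separation oracle model. *Mathematics of Operations Research*, 34:869–879, 2009.

[9] A. S. Nemirovskii and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, 12:615–622, 1962.

[11] J. Renegar. Some perturbation theory for linear programming. *Mathematical Programming*, 65:73–91, 1994.

[12] J. Renegar. Linear programming, complexity theory and elementary functional analysis. *Mathematical Programming*, 70:279–351, 1995.

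[13] A. Rodomanov and Yu. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340, 2021.

[14] J. F. Traub and H. Woźniakowski. Complexity of linear programming. *Operations Research Letters*, 1:59–62, 1982.

[15] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

[16] L. Yang, R. Jin, and J. Ye. Online learning by ellipsoid method. In *Proceedings of the International Conference on Machine Learning*, 2009.
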